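\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{mdframed,fullpage,palatino}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mean}{\bm{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ent}{\mathsf{S}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Distributed Gaussian Mean Testing with Quantum Messages:\\ bits, qubits, samples, and coins}
\author{Claude}
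\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed Gaussian mean testing, $n$ users hold samples from $\cG(\mean,\I_d)$ and each sends one short message to a referee, who must tell $\mean=\bm 0$ from $\|\mean\|_2\ge\eps$. Shared randomness is known to save a polynomial factor in the number of users. We show that quantum messages can take its place, with no entanglement and no interaction, and we find the exchange rate. Without shared randomness and for small $\eps$, a test with $O(d/\eps^2)$ users needs $\Omega(\sqrt d)$ bits per user, but only $\lceil\log_2(d+1)\rceil$ qubits. Below that length, each qubit is worth one shared coin. Above it, $q$ qubits attain the public-coin rate up to a factor $\sqrt{\log(2+d/q)}$, and this factor is necessary. These are cases of one theorem, which determines the detection threshold up to absolute constants for any number of shared coins, when every user has its own number of samples, bits, and qubits.
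\end{abstract}

\section{Introduction}
Picture a few thousand seismometers lowered into boreholes along a fault, each tied to your laboratory by an optical link that works in one direction only. You want to know whether the ground is humming, in a pattern that nobody can predict and that no single instrument can tell from noise. A short report can describe only a few directions in the space of measurements, and the reports are most useful when they all describe the same few, picked at random. Agreeing on those directions takes a fresh random seed, and your links point the wrong way for delivering one. What they can carry, however, is light in superposition.
\begin{mdframed}\itshape
Can quantum messages do the work of shared randomness in a statistical test on classical data? If so, how many coins is a qubit worth?
\end{mdframed}

\paragraph{Problem Statement.} We take the model of Canonne and Nimitt~\cite{CN26} and let the messages contain qubits. User $k\in[n]$ holds $m_k\ge1$ independent samples from $\cG(\mean,\I_d)$. The users and the referee share a uniform seed $u\in\{0,1\}^s$, and everyone has unlimited private randomness. User $k$ sends one message, made of $\ell_k$ classical bits and $q_k$ qubits, where $0\le\ell_k,q_k\le d$ and $\ell_k+q_k\ge1$. The messages are simultaneous, and no entanglement is shared. The referee applies an arbitrary joint measurement to the messages, and accepts or rejects. All parameters other than $\mean$ are public.

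A protocol is an \emph{$\eps$-test} if it accepts with probability at least $9/10$ when $\mean=\bm0$, and rejects with probability at least $9/10$ whenever $\|\mean\|_2\ge\eps$. The seed length will enter only through
\[
D:=\lceil d/2^s\rceil .
\]

\paragraph{Our results.} We begin with identical users. Throughout, $\log$ is in base $2$.

\begin{theorem}[Qubits versus coins]\label{thm:hom}
Let $\eps\in(0,1]$, and suppose that every user holds one sample and sends $\ell$ bits and $q$ qubits. The least number of users for which an $\eps$-test exists is
\[
\Theta\left(\min\left(\frac{d}{\eps^4},\ \frac{d}{\eps^2\sqrt\kappa}\right)\right),
\qquad\text{where}\quad
\kappa:=\frac{\ell^2}{\max(\ell,D)}+
\begin{cases}
\dfrac{2^q-1}{D}&\text{if }2^q\le D,\\[2ex]
\dfrac{q}{\log(2+D/q)}&\text{if }2^q>D.
\end{cases}
\]
\end{theorem}

The term $d/\eps^4$ is the cost of letting each user vote on the norm of its own sample~\cite{SVZ22,SVZ23}. It plays no role when $\eps\le d^{-1/4}$, and in that range the theorem has the following consequences.
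\begin{itemize}
\item \emph{Qubits give an exponential saving.} For $s=0$, testing with $O(d/\eps^2)$ users takes $\Omega(\sqrt d)$ classical bits per user, while $\lceil\log(d+1)\rceil$ qubits suffice.
\item \emph{One qubit is worth one coin.} For $\ell=0$ and $q+s\le\log d$, the number of users is $\Theta\big(d^{3/2}/(\eps^2\,2^{(q+s)/2})\big)$, a function of $q+s$ alone.
\item \emph{Longer messages replace all the coins, at a logarithmic price.} For $\ell=s=0$ and $q>\log d$, the number of users is the public-coin rate $d/(\eps^2\sqrt q)$ times $\Theta\big(\sqrt{\log(2+d/q)}\big)$.
\item \emph{Qubits do nothing else.} For $s\ge\log d$ we have $\kappa=\Theta(\ell+q)$. For every $s$, using bits and qubits together gains at most a constant factor over using the better kind alone.
\end{itemize}

Our main theorem leaves all parameters free. Call a bit budget \emph{short} if $\ell_k\le D$, a qubit budget \emph{short} if $2^{q_k}\le D$, and call the other budgets \emph{long}. Put
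\begin{align*}
a_k&:=\ell_k\ind{\ell_k\le D}+\sqrt{2^{q_k}-1}\;\ind{2^{q_k}\le D},\\
b_k&:=\ell_k\ind{\ell_k> D}+\frac{q_k}{\log(2+D/q_k)}\,\ind{2^{q_k}> D},
\end{align*}
and
\[
\Gamma:=\underbrace{d\sum_{k}m_k^2}_{\Gamma_0}
+\underbrace{\frac1D\Big(\sum_k m_ka_k\Big)^2}_{\Gamma_1}
+\underbrace{\sum_{j,k}m_jm_k\min(b_j,b_k)}_{\Gamma_2}.
\]

\begin{theorem}[Bits, qubits, samples, and coins]\label{thm:main}
There are absolute constants $C,c>0$ such that, for all $d,s,n$, all $(m_k,\ell_k,q_k)_{k\in[n]}$ and all $\eps>0$, an $\eps$-test exists if $\eps^4\Gamma\ge Cd^2$, and does not exist if $\eps^4\Gamma\le cd^2$.
\end{theorem}

Finally, the gain requires the referee to make different users' messages interfere.

\begin{theorem}[Separate measurements]\label{thm:sep}
Suppose that the referee measures each message separately. The measurements are chosen before any outcome is seen, using the seed and unlimited private randomness. Then no $\eps$-test exists if $\eps^4\Gamma^{\mathrm{cl}}\le cd^2$, where $\Gamma^{\mathrm{cl}}$ is the value of $\Gamma$ for $\ell_k+q_k$ bits and no qubits.
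\end{theorem}

In our protocol, each user sends several copies of a quantum fingerprint of its sign vector, packed into a symmetric subspace. The lower bound has to explain why this helps so much, given that a $q$-qubit message carries at most $q$ bits of information. We sort the matrix entries of a message by the ratio between the two eigenvalues of the average message that they connect. An entry with ratio $\tau$ is discounted by a factor $\tau$ in the power of the test, and by a factor of about $\tau/\log\tau$ in the information it uses. A message with a large ratio can therefore cover many directions at once, which is what the coins were needed for. The mismatch between the two discounts is the logarithm in Theorem~\ref{thm:hom}.

\paragraph{Related work.} For classical messages and identical users, Acharya, Canonne and Tyagi~\cite{ACT20a} gave protocols with $O(d^{3/2}/(\ell\eps^2))$ users for private coins and $O(d/(\sqrt\ell\eps^2))$ users for public coins. Szab\'o, Vuursteen and van Zanten~\cite{SVZ22,SVZ23} found the optimal rates in both cases, which are the cases $q=0$, $s\in\{0,\infty\}$ of Theorem~\ref{thm:hom}. Canonne and Nimitt~\cite{CN26} introduced short seeds and unequal users into this problem. They proved sufficient conditions for classical protocols, with $d/2^{\Theta(s)}$ in the role of $D$. Their model is the case $q_k=0$ of Theorem~\ref{thm:main}. Our concern is what changes when $q_k>0$.

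That a superposition can imitate a public coin is the idea behind the quantum fingerprints of Buhrman, Cleve, Watrous and de Wolf~\cite{BCWW01}; see~\cite{AL14} for an optical version. Yao~\cite{Yao03} turned it into a general two-party simulation, whose cost is exponential in the message length. Le Gall, Nadler, Nishimura and Oshman~\cite{LNNO24} treated multiparty protocols built from equality queries. For relations, no efficient general simulation exists~\cite{GKRW06}. These results concern worst-case inputs and do not give the rates above. In our problem any two messages are almost useless, and the evidence has to be added up over all pairs of users. Our statistic does this in the manner of the averaged swap observables of B\u{a}descu, O'Donnell and Wright~\cite{BOW19}. Messages with both bits and qubits were recently studied for certifying \emph{quantum} states, with private or public coins~\cite{DSW26,Che26,CDSW26}.

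Several ingredients of our proofs have classical ancestors. Hiding the signal from the most informative directions of a protocol is due to~\cite{ACT20b}, and doing so for every seed at once is due to~\cite{ACH20}. Lemma~\ref{lem:spread} is a weighted form of Kashin's theorem~\cite{Kas77}. Lemma~\ref{lem:bkm} is a quantum version of a bound of Barnes and \"Ozg\"ur~\cite{BO21} on Fisher information in terms of mutual information. The quadratic forms in Section~\ref{sec:lower} are three of the monotone metrics classified by Petz~\cite{Pet96}, and our argument plays them against one another.

\section{Preliminaries}
\paragraph{Notation.} We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $\preceq$ for the positive semidefinite (PSD) order. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. A state of $q$ qubits is a $2^q\times2^q$ PSD matrix of trace $1$, and classical messages are diagonal states. Measuring a Hermitian matrix $H$ in the state $\rho$ gives a real outcome with moments $\tr(\rho H^j)$. Any referee rejects with probability $\tr(\Lambda\rho)$ for some $0\preceq\Lambda\preceq\I$. See~\cite{Wat18} for background.

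\paragraph{Simplification.} Given their sum, the samples of a user have a law that does not depend on $\mean$. For both upper and lower bounds, we may therefore assume that user $k$ holds the single vector
\[
X_k=\sqrt{m_k}\,\mean+Z_k,\qquad Z_k\sim\cG(\bm0,\I_d).
\]

We use two known results on Gaussian vectors.

\begin{lemma}[Talagrand~\cite{Tal96}]\label{lem:tal}
Let $\pi$ be a law on $\R^d$ whose relative entropy with respect to $\cG(\bm0,\I_d)$ is $K$ nats. There is a coupling of $Z\sim\pi$ and $Z'\sim\cG(\bm0,\I_d)$ with $\E\|Z-Z'\|^2\le2K$.
\end{lemma}

\begin{lemma}[\cite{LT91,DS01}]\label{lem:gauss}
Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\R^d$.
\begin{enumerate}
\item For weights $\pi_i\ge0$ and an $L$-Lipschitz function $\phi$, symmetrization and contraction give
\[
\E\sup_{\|x\|=1}\sum_i\pi_i\big(\E\phi(\langle g_i,x\rangle)-\phi(\langle g_i,x\rangle)\big)\le2L\Big(d\sum_i\pi_i^2\Big)^{1/2}.
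\]
\item If $N\le d$, the matrix with rows $g_i$ has norm greater than $7\sqrt d$ with probability at most $e^{-25d/2}$.
\end{enumerate}
\end{lemma}

\paragraph{Local voting.} The term $\Gamma_0$ is attained by a weighted version of the one-bit test of~\cite{SVZ22,SVZ23}. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:local}
There is an absolute constant $C_1\ge1$ such that, if $\eps^4\sum_km_k^2\ge C_1^2d$, there is an $\eps$-test with one bit per user and no shared randomness.
\end{lemma}

\section{Symmetric fingerprints}
The usual classical test estimates inner products between the sign vectors of different users. We isolate the properties of a message that this computation needs, and then obtain them with far fewer qubits than signs.

\begin{definition}[Code]
Let $1\le\nu\le r$ be integers. An \emph{$(r,\nu)$-code} consists of real unit vectors $\psi_\sigma$, for $\sigma\in\{\pm1\}^r$, and real matrices $A_1,\dots,A_r$ with the following properties. Write $A(z):=\sum_iz_iA_i$. For all $\sigma$, $i$ and $z\in\R^r$:
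\begin{enumerate}
\item $\langle\psi_\sigma,A_i\psi_\sigma\rangle=\sigma_i$ and $\|A_i\psi_\sigma\|^2\le2$;
\item both $\|(A(z)-\langle z,\sigma\rangle)\psi_\sigma\|^2$ and $\|(A(z)^\top-\langle z,\sigma\rangle)\psi_\sigma\|^2$ are at most $\frac{2r}{\nu}\|z\|^2$.
\end{enumerate}
\end{definition}

Sending $\sigma$ itself is an $(r,r)$-code that uses $r$ classical bits, with $A_i$ the diagonal matrix that reads the $i$th sign. In general $A_i$ need not be symmetric, and the bound in the first property is not required of $A_i^\top$. Quantum messages exploit this asymmetry.

\begin{lemma}[Symmetric fingerprint]\label{lem:finger}
If $1\le\nu\le r$ and $\binom{r+\nu}{\nu}\le2^q$, there is an $(r,\nu)$-code that can be sent with $q$ qubits.
\end{lemma}
\begin{proof}
In $\R^{r+1}$, with basis $e_0,\dots,e_r$, let
\[
\varphi_\sigma:=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt r}\sum_{i=1}^r\sigma_ie_i\Big),\qquad B_i:=2\sqrt r\,e_0e_i^\top .
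\]
Then $\langle\varphi_\sigma,B_i\varphi_\sigma\rangle=\sigma_i$, $\|B(z)\varphi_\sigma\|^2=2\langle z,\sigma\rangle^2$, and $\|B(z)^\top\varphi_\sigma\|^2=2r\|z\|^2$.

Let $\psi_\sigma:=\varphi_\sigma^{\otimes\nu}$, and let $A_i$ be the average of the $\nu$ operators that apply $B_i$ to one tensor factor. Centered operators on different factors send $\psi_\sigma$ to orthogonal vectors, so
\[
\|(A(z)-\langle z,\sigma\rangle)\psi_\sigma\|^2=\frac{\langle z,\sigma\rangle^2}{\nu},\qquad
\|(A(z)^\top-\langle z,\sigma\rangle)\psi_\sigma\|^2\le\frac{2r}\nu\|z\|^2 .
\]
This gives the second property, and also $\|A_i\psi_\sigma\|^2=1+1/\nu\le2$. All the vectors $\psi_\sigma$ lie in the symmetric subspace, which has dimension $\binom{r+\nu}{\nu}$.
\end{proof}

A \emph{team} is a set $\cT$ of users who use the same $(r,\nu)$-code. Its \emph{load} is $W:=\sum_{k\in\cT}m_k$. Writing $A_{k,i}$ for $A_i$ acting on the message of user $k$, we associate with the team the symmetric matrix
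\[
H_\cT:=\frac\nu r\sum_{j\ne k\in\cT}\sqrt{m_jm_k}\sum_{i=1}^rA_{j,i}^\top A_{k,i}.
\]

\begin{lemma}[Team statistic]\label{lem:team}
Suppose that user $k$ sends $\psi_{\sigma_k}$, where the signs $\sigma_{k,i}$ are independent with means $p_{k,i}$, and $p_{j,i}p_{k,i}\ge0$ for all $i,j,k$. The outcome of measuring $H_\cT$ satisfies
\[
\E H_\cT=\frac\nu r\sum_{j\ne k}\sqrt{m_jm_k}\,\langle p_j,p_k\rangle,\qquad
\Var H_\cT\le24\,\nu W^2+12\,W\,\E H_\cT .
\]
\end{lemma}
\begin{proof}
The average state $\rho$ of the messages is a product over users, which gives the mean. Let $\tau:=r/\nu\ge1$. Equip real matrices with the semi-inner product $\tr(\rho\,O^\top O')$ and its seminorm $|O|_\rho$. Put $\xi_{k,i}:=A_{k,i}-p_{k,i}$ and $\xi_k(z):=\sum_iz_i\xi_{k,i}$. The properties of a code, together with $\Var\langle z,\sigma_k\rangle\le\|z\|^2$, give
\begin{equation}\label{eq:xi}
|\xi_{k,i}|_\rho^2\le2,\qquad |\xi_k(z)|_\rho^2\le3\tau\|z\|^2,\qquad|\xi_k(z)^\top|_\rho^2\le3\tau\|z\|^2 .
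\end{equation}
With $y_k:=\sum_{j\ne k}\sqrt{m_j}\,p_j$ and $O_{jk}:=\sum_i\xi_{j,i}^\top\xi_{k,i}$, we have
\[
\tau(H_\cT-\E H_\cT)=\sum_k\sqrt{m_k}\big(\xi_k(y_k)+\xi_k(y_k)^\top\big)+\sum_{j<k}\sqrt{m_jm_k}\,(O_{jk}+O_{kj}).
\]
The summands are orthogonal: for any two of them, some user appears in only one, through centered operators.

The sign condition gives $\|y_k\|^2\le\|\sum_j\sqrt{m_j}p_j\|^2\le\tau\E H_\cT+rW$. By~\eqref{eq:xi}, the first sum has squared seminorm at most $12\tau W(\tau\E H_\cT+rW)$.

Next, $|O_{jk}|_\rho^2=\tr(K_j^+K_k^-)$, where $K_j^+$ and $K_k^-$ are the Gram matrices of $(\xi_{j,i}^\top)_i$ and $(\xi_{k,i})_i$. By~\eqref{eq:xi}, $\|K_j^+\|\le3\tau$ and $\tr K_k^-\le2r$. So the second sum has squared seminorm at most $\sum_{j<k}24\tau r\,m_jm_k\le12\tau rW^2$. Add the two bounds and divide by $\tau^2$.
\end{proof}

\begin{remark}
This already gives an explicit protocol for $s=0$, $m_k=1$, $\eps\le1$ and $2^q>d$. All users form one team with $r=d$ and encode the signs of their samples. Under the alternative, $\|p_k\|\gtrsim\eps$, so the mean is at least of order $\nu n^2\eps^2/d$. The standard deviation under the null is $O(n\sqrt\nu)$, and Lemma~\ref{lem:team} shows that $O(d/(\eps^2\sqrt\nu))$ users suffice.
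\end{remark}

\section{Limited randomness}
In general, the seed tells each team which directions to look at. Fix the constants $\eta:=1/1200$, $C_0:=4/\eta^4$ and $c_0:=\eta/14$.

\begin{definition}[Plan]
A \emph{plan} is a family of disjoint teams. Each team $\cT$ has a load $W_\cT$ and an $(r_\cT,\nu_\cT)$-code, with $r_\cT\le d$, that fits the budgets of its members. The \emph{value} of the plan is $V:=\sum_\cT\nu_\cT W_\cT^2$. A \emph{row} is a pair $(\cT,i)$ with $i\in[r_\cT]$, and its \emph{weight} is $\pi_{\cT,i}:=\nu_\cT W_\cT^2/(r_\cT V)$. The weights sum to $1$. The plan is \emph{balanced} if every weight is at most $1/(C_0D)$.
\end{definition}

\begin{lemma}[Spreading]\label{lem:spread}
For every balanced plan, there are matrices $R_{u,\cT}\in\R^{r_\cT\times d}$ of norm at most $1$ with the following property. For every unit vector $x$, for at least a $99/100$ fraction of the seeds $u$, the rows with $|(R_{u,\cT}x)_i|\ge c_0/\sqrt d$ have total weight at least $1/2$.
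\end{lemma}
\begin{proof}
For each $(u,\cT)$, draw an independent standard Gaussian $r_\cT\times d$ matrix, and let $R_{u,\cT}$ be this matrix divided by $7\sqrt d$. If the result has norm greater than $1$, discard it and set $R_{u,\cT}=0$. Give $(u,\cT,i)$ the weight $2^{-s}\pi_{\cT,i}$. The squares of these weights sum to at most $2^{-s}/(C_0D)\le1/(C_0d)$.

Let $\phi(t):=\min(1,|t|/\eta)$, whose mean under $\cG(0,1)$ is at least $1-\eta$. The expected supremum in Lemma~\ref{lem:gauss} is at most $2/(\eta\sqrt{C_0})=\eta$, and the expected discarded weight is at most $e^{-25/2}\le\eta$. So there is an outcome for which every unit vector $x$ satisfies
\[
2^{-s}\sum_{u,\cT,i}\pi_{\cT,i}\Big(1-\phi\big(7\sqrt d\,(R_{u,\cT}x)_i\big)\Big)\le3\eta .
\]
For a row with $|(R_{u,\cT}x)_i|<c_0/\sqrt d$, the bracket is at least $1/2$. On average over $u$, such rows therefore have weight at most $6\eta$. By Markov's inequality, their weight exceeds $1/2$ for at most a fraction $12\eta=1/100$ of the seeds.
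\end{proof}

These matrices are obtained by the probabilistic method, but they are fixed once and for all as part of the protocol. The only shared randomness is $u$.

\begin{algorithm}[h]
\caption{Mean testing from a balanced plan, with seed $u$}\label{alg}
User $k$ in team $\cT$, with $R=R_{u,\cT}$:
\begin{algorithmic}[1]
\State Draw $N_k\sim\cG(\bm0,\I_{r_\cT})$ privately
\State $\sigma_k\gets\operatorname{sign}\big(RX_k+(\I-RR^\top)^{1/2}N_k\big)$
\State Send $\psi_{\sigma_k}$
\end{algorithmic}
Referee:
\begin{algorithmic}[1]
\State Measure $H_\cT$ for every team, and let $H$ be the sum of the outcomes
\State Reject if $H>16\sqrt V$, and accept otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:plan}
There is an absolute constant $C_2$ with the following property. Suppose that $m_k\eps^2\le C_1d$ for all $k$, and that a balanced plan has value $V\ge\max(4\Gamma_0,\,C_2d^2/\eps^4)$. Then Algorithm~\ref{alg} is an $\eps$-test.
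\end{theorem}
\begin{proof}
Fix the seed. The vector whose signs user $k$ takes has law $\cG(\sqrt{m_k}R\mean,\I)$, so the signs are independent. The mean $p_{k,i}$ has the sign of $(R\mean)_i$, and
\[
|p_{k,i}|\ge\tfrac12\min\big(1,\sqrt{m_k}\,|(R\mean)_i|\big).
\]
The teams are independent and $W_\cT\le\sqrt V$, so Lemma~\ref{lem:team} gives $\Var H\le24V+12\sqrt V\,\E H$.

\paragraph{Case 1: $\mean=\bm0$.} Here $\E H=0$. By Chebyshev's inequality, the referee rejects with probability at most $24/256<1/10$.

\paragraph{Case 2: $\|\mean\|\ge\eps$.} Take a seed for which the conclusion of Lemma~\ref{lem:spread} holds with $x=\mean/\|\mean\|$. On rows of total weight at least $1/2$, every member of the team has $|p_{k,i}|\ge c_1\eps\sqrt{m_k/d}$, where $c_1:=c_0/(2\sqrt{C_1})$. Such a row contributes at least
\[
\frac{c_1^2\eps^2}{d}\cdot\frac{\nu_\cT}{r_\cT}\Big(W_\cT^2-\sum_{k\in\cT}m_k^2\Big)
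\]
to $\E H$, and no row contributes a negative amount. Since $\nu_\cT\le d$,
\[
\E H\ge\frac{c_1^2\eps^2}d\Big(\frac V2-\Gamma_0\Big)\ge\frac{c_1^2\eps^2V}{4d}\ge1000\sqrt V
\]
for $C_2$ large enough. The referee then accepts with probability at most $4\Var H/(\E H)^2<1/20$. The remaining seeds add at most $1/100$.
\end{proof}

\section{Heterogeneous samples and communication}
It remains to organize unequal users into a balanced plan whose value is of order $\Gamma$.

\begin{theorem}[Upper bound of Theorem~\ref{thm:main}, restated]\label{thm:upper}
If $\eps^4\Gamma\ge Cd^2$ for a large enough absolute constant $C$, then an $\eps$-test exists.
\end{theorem}
\begin{proof}
If $\eps^4\Gamma_0\ge C_1^2d^2$, use Lemma~\ref{lem:local}; a qubit can serve as the one bit. Otherwise,
\begin{equation}\label{eq:nolocal}
\Gamma_0\le(C_1^2/C)\,\Gamma\qquad\text{and}\qquad m_k\eps^2\le C_1d\ \text{ for all }k.
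\end{equation}

\paragraph{Choosing the codes.} There are four kinds of nonzero budgets. We assign code parameters to each as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Kind & Parameters & Guarantee\\\hline
short, bits & $r=\nu=2^{\lfloor\log\ell\rfloor}$ & $\sqrt{r\nu}\ge\ell/2$\\
short, qubits & $r=2^q-1$, $\nu=1$ & $\sqrt{r\nu}=\sqrt{2^q-1}$\\
long, bits & $r=\nu=2^{\lfloor\log\ell\rfloor}$ & $r\ge D/2$, $\nu\ge\ell/2$\\
long, qubits & $r=\max(D,\nu)$, $\nu$ as below & $r\ge D$, $\nu\gtrsim q/\log(2+D/q)$\\\hline
\end{tabular}
\end{center}
In the last line, $\nu$ is the largest power of two with $\binom{\max(D,\nu)+\nu}{\nu}\le2^q$. The value $1$ qualifies because $D+1\le2^q$. Also $\nu\le q\le d$, because $\binom{2\nu}\nu\ge2^\nu$. By maximality, $2^q<(e(2+D/\nu))^{2\nu}$. Hence $x:=q/\nu\ge1$ satisfies
\[
x\le5\log(2+xD/q)\le5\log(2+D/q)+5\log x,
\]
which gives $x\lesssim\log(2+D/q)$, as claimed in the table. All four codes have $r\le d$, and the quantum ones fit their budgets by Lemma~\ref{lem:finger}.

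Within one kind, group the users into \emph{classes} according to $(r,\nu)$. Let class $i$ have parameters $(r_i,\nu_i)$ and $M_i$ samples in total. Define
\[
\Gamma':=\frac1D\Big(\sum_iM_i\sqrt{r_i\nu_i}\Big)^2\ \text{ for a short kind},\qquad
\Gamma':=\sum_i\nu_iM_i^2\ \text{ for a long kind}.
\]
We claim that some kind has $\Gamma'\gtrsim\Gamma$. By the table, $\Gamma_1$ is at most a constant times the sum of $\Gamma'$ over the two short kinds. For $\Gamma_2$, use the identity
\[
\Gamma_2=\int_0^\infty\Big(\sum_km_k\ind{b_k>x}\Big)^2dx .
\]
If $b_k>x$, one of the two summands of $b_k$ exceeds $x/2$. So $\Gamma_2$ is at most a constant times the sum, over the two long kinds, of
\[
\sum_{i,i'}M_iM_{i'}\min(\nu_i,\nu_{i'})\le6\sum_i\nu_iM_i^2 .
\]
The last inequality holds because the $\nu_i$ are distinct powers of two and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$. With~\eqref{eq:nolocal}, this proves the claim. We use only that kind from now on.

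\paragraph{Forming the teams.} Let $\delta:=1/(8C_0)$ and $\theta:=\delta^2\Gamma'/D$. For large $C$, \eqref{eq:nolocal} gives $\Gamma_0\le\delta^2\Gamma'$, and hence $m_k^2\le\theta$ for all $k$.

In class $i$, start from teams of one user, and merge two teams whenever their total load is at most $\bar W_i:=\sqrt{\theta r_i/\nu_i}$. Every load is then at most $\bar W_i$. If more than one team remains, then at most one has load at most $\bar W_i/2$, and the teams of larger load hold at least $M_i/2$ samples. The value of the resulting plan therefore satisfies
\[
4V\ge\sum_i\min\Big(\nu_iM_i^2,\ M_i\sqrt{\theta r_i\nu_i}\Big).
\]

For a long kind, $r_i\ge D/2$ and $\Gamma'\ge\nu_iM_i^2$. So the $i$th term is at least $\delta\nu_iM_i^2/2$, and $4V\ge\delta\Gamma'/2$.

For a short kind, put $x_i:=M_i\sqrt{r_i\nu_i}$. The $i$th term is $\min(x_i^2/r_i,\,x_i\sqrt\theta)\ge x_i\sqrt\theta-\theta r_i$. Since $\sum_ir_i\le2D$, we again get $4V\ge\delta\Gamma'-2\delta^2\Gamma'\ge\delta\Gamma'/2$.

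In both cases $V\ge\delta\Gamma'/8$. Every row has weight at most $\theta/V\le8\delta/D=1/(C_0D)$, so the plan is balanced. Moreover $V\ge4\delta^2\Gamma'\ge4\Gamma_0$ and $V\gtrsim\Gamma$. Theorem~\ref{thm:plan} applies once $C$ is large enough.
\end{proof}

\section{The lower bound}\label{sec:lower}
A test forces the rejection probability, as a function of $\mean$, to curve upwards in all directions at some point. We bound the curvature that the messages can produce, through the following object.

\begin{definition}[Profile]
Let $\varrho$ be a random state, jointly distributed with a square-integrable random vector $U\in\R^d$. Let $\rho:=\E\varrho$. Restrict to the support of $\rho$, which almost surely contains that of $\varrho$, and fix an eigenbasis of $\rho$, with eigenvalues $\lambda_\alpha>0$. For each ordered pair $(\alpha,\beta)$, put
\[
v_{\alpha\beta}:=\E[\varrho_{\alpha\beta}U]\in\mathbb C^d,\qquad
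w_{\alpha\beta}:=\frac{v_{\alpha\beta}}{\sqrt{\min(\lambda_\alpha,\lambda_\beta)}},\qquad
\tau_{\alpha\beta}:=\frac{\max(\lambda_\alpha,\lambda_\beta)}{\min(\lambda_\alpha,\lambda_\beta)} .
\]
The \emph{profile} $G[U]$ is the sequence of $d\times d$ matrices
\[
G_t[U]:=\sum_{(\alpha,\beta):\ 2^t\le\tau_{\alpha\beta}<2^{t+1}}w_{\alpha\beta}w_{\alpha\beta}^*,\qquad t=0,1,2,\dots
\]
\end{definition}

These matrices are PSD, and they are real because $w_{\beta\alpha}=\overline{w_{\alpha\beta}}$. For a classical message and a standard Gaussian $U$, only $G_0$ can be nonzero, and it is the Fisher information matrix for a shift of $U$.

For a real orthogonal projection $P$, define a seminorm on sequences of matrices by
\[
\|G\|_P^2:=\sum_t2^{-t}\|PG_tP\|_F^2 .
\]
On sequences of PSD matrices, it is monotone for the termwise PSD order.

\subsection{What a referee can extract}
\begin{lemma}\label{lem:cross}
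Let $(Z_k,\varrho_k)$, $k\in[n]$, be independent pairs, each made of a standard Gaussian vector and a random state, and let $G_k$ be the profile of the $k$th pair. For every $0\preceq\Lambda\preceq\I$ and every real orthogonal projection $P$,
\[
\E\Big[\tr\big(\Lambda(\varrho_1\otimes\dots\otimes\varrho_n)\big)\sum_{j\ne k}\sqrt{m_jm_k}\,\langle Z_j,PZ_k\rangle\Big]\le5\,\Big\|\sum_km_kG_k\Big\|_P .
\]
\end{lemma}
\begin{proof}
Let $\rho_k:=\E\varrho_k$, $\rho:=\bigotimes_k\rho_k$, and $\Delta_{jk}:=\E[\langle Z_j,PZ_k\rangle\,\varrho_j\otimes\varrho_k]$. The left side is $\tr(\Lambda\Delta)$, where
\[
\Delta:=2\sum_{j<k}\sqrt{m_jm_k}\;\Delta_{jk}\otimes\bigotimes_{i\ne j,k}\rho_i .
\]
Write $A\circ B:=(AB+BA)/2$. Let $L_{jk}$ be the Hermitian solution of $(\rho_j\otimes\rho_k)\circ L_{jk}=\Delta_{jk}$, extended by the identity on the other users, and let $L:=2\sum_{j<k}\sqrt{m_jm_k}L_{jk}$. Then $\Delta=\rho\circ L$. By Cauchy--Schwarz,
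\[
\tr(\Lambda\Delta)^2\le\tr(\rho\Lambda^2)\tr(\rho L^2)\le\tr(\Delta L)=4\sum_{j<k}m_jm_k\tr(\Delta_{jk}L_{jk}).
\]
In the last step, the terms that involve two different pairs vanish, because both partial traces of $\Delta_{jk}$ are zero.

Mark the quantities of user $k$ with primes, and leave those of user $j$ unmarked. In the product eigenbasis,
\[
\tr(\Delta_{jk}L_{jk})=\sum_{\alpha,\beta,\alpha',\beta'}\frac{2\,|v_{\alpha\beta}^\top Pv'_{\alpha'\beta'}|^2}{\lambda_\alpha\lambda'_{\alpha'}+\lambda_\beta\lambda'_{\beta'}} .
\]
By the rearrangement inequality, the denominator is at least
\[
\min(\lambda_\alpha,\lambda_\beta)\,\min(\lambda'_{\alpha'},\lambda'_{\beta'})\,(\tau_{\alpha\beta}+\tau'_{\alpha'\beta'}).
\]
Hence $\tr(\Delta_{jk}L_{jk})\le2\sum_{t,t'}2^{-\max(t,t')}\tr(PG_{j,t}PG_{k,t'})$. Put $x_t:=2^{-t/2}\|P(\sum_km_kG_{k,t})P\|_F$. Adding the nonnegative terms with $j=k$ gives
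\[
\tr(\Lambda\Delta)^2\le4\sum_{t,t'}2^{-|t-t'|/2}x_tx_{t'}\le24\sum_tx_t^2 .\qedhere
\]
\end{proof}

\subsection{What a message can carry}
The following inequality is proved in Appendix~\ref{app}. The quotient in it is read as $1/\lambda_\alpha$ when $\lambda_\alpha=\lambda_\beta$.

\begin{lemma}\label{lem:bkm}
If $U$ is standard Gaussian and $\varrho$ is a state of $q$ qubits, then
\[
\sum_{\alpha,\beta}\|v_{\alpha\beta}\|^2\,\frac{\ln\lambda_\alpha-\ln\lambda_\beta}{\lambda_\alpha-\lambda_\beta}\le2q\ln2 .
\]
\end{lemma}

\begin{lemma}[Three constraints]\label{lem:three}
Every profile satisfies
\begin{enumerate}
\item[(a)] $\sum_tG_t[U]\preceq2\,\E[UU^\top]$.
\end{enumerate}
If $U$ is standard Gaussian and $\varrho$ is a state of $q$ qubits, then also
\begin{enumerate}
\item[(b)] $\sum_t\tr G_t[U]\le2(2^q-1)$;
\item[(c)] $\sum_t(t+1)2^{-t}\tr G_t[U]\le4q$.
\end{enumerate}
\end{lemma}
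\begin{proof}
For (a) and (b) we use $1/\min(\lambda_\alpha,\lambda_\beta)\le1/\lambda_\alpha+1/\lambda_\beta$.

(a) Fix $x\in\R^d$, and let $f:=\langle x,U\rangle$ and $B:=\E[f\varrho]$. The block matrix $\left(\begin{smallmatrix}\E[f^2\varrho]&B\\B&\rho\end{smallmatrix}\right)$ is an average of PSD matrices. Taking its Schur complement gives $B\rho^{-1}B\preceq\E[f^2\varrho]$. Hence $\sum_tx^\top G_tx\le2\tr(B\rho^{-1}B)\le2\,\E f^2$.

(b) The random variables $1,U_1,\dots,U_d$ are orthonormal, so Bessel's inequality gives $\|v_{\alpha\beta}\|^2\le\E|\varrho_{\alpha\beta}|^2-|\rho_{\alpha\beta}|^2$. Since $\varrho^2\preceq\varrho$, we obtain $\sum_t\tr G_t\le2(\E\tr(\varrho^2\rho^{-1})-1)\le2(2^q-1)$.

(c) The summand in Lemma~\ref{lem:bkm} equals $\|w_{\alpha\beta}\|^2\ln(\tau)/(\tau-1)$, with $\tau=\tau_{\alpha\beta}$. The function $\ln(\tau)/(\tau-1)$ is decreasing, so it is at least $(t+1)2^{-t-1}\ln2$ when $\tau<2^{t+1}$.
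\end{proof}

Counting classical bits as qubits would lose too much. We separate the two by moving the user's noise a short distance, so that it becomes independent of the classical part of the message. We then sort the profile into a part that a well-chosen signal can avoid and a part that is small anyway. For a long qubit budget, put
\[
h_k:=\log(2+D/q_k),\qquad z_k:=q_k2^{h_k/8}\,\ind{h_k>4},
\]
and for a short one put $z_k:=0$.

\begin{lemma}[Decomposition]\label{lem:dec}
Let $Z$ be standard Gaussian, and let $\varrho$ be a random message of $\ell_k$ bits and $q_k$ qubits. There are sequences $G^\lo,G^\hi$ of PSD matrices with $G_t[Z]\preceq2(G_t^\lo+G_t^\hi)$ for all $t$, and
\[
\sum_t2^{-t/2}\tr G_t^\lo\lesssim a_k+z_k,\qquad G_t^\hi\preceq10\,\I_d,\qquad\sum_t2^{-t}\tr G_t^\hi\lesssim b_k .
\]
Moreover, $\sum_km_kz_k\lesssim\sqrt{D\,\Gamma_2}$.
\end{lemma}
\begin{proof}
We drop the index $k$ until the last step. Write $\varrho=e_Ye_Y^\top\otimes\varsigma$, where $Y$ is the classical part of the message and $\varsigma$ is the quantum part. Use an eigenbasis that respects the blocks of $\rho$, and let $p_y:=\Pr[Y=y]$.

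Given $Y=y$, the vector $Z$ has density at most $1/p_y$ with respect to $\cG(\bm0,\I_d)$. Apply Lemma~\ref{lem:tal} for each $y$. This gives a standard Gaussian vector $Z'$, independent of $Y$, such that $Z'':=Z-Z'$ satisfies
\[
\E\|Z''\|^2\le2\sum_yp_y\ln(1/p_y)\le2\ell\ln2,\qquad\E[Z''Z''^\top]\preceq4\,\I_d .
\]
The vectors $w_{\alpha\beta}$ are linear in $U$, so $G_t[Z]\preceq2G_t[Z']+2G_t[Z'']$.

\emph{The bits.} By Lemma~\ref{lem:three}(a), $\sum_tG_t[Z'']$ has norm at most $8$ and trace at most $3\ell$. Put $G[Z'']$ into $G^\lo$ if $\ell\le D$, and into $G^\hi$ otherwise.

\emph{The qubits.} Entries of $\varrho$ between different blocks vanish, so $G[Z']=\sum_yp_yG^{(y)}$, where $G^{(y)}$ is the profile of $(Z',\varsigma)$ conditioned on $Y=y$. Under this conditioning $Z'$ is still standard Gaussian. Hence $G[Z']$ obeys (b) and (c) with $q$ qubits, and $G_t[Z']\preceq2\,\I_d$. It is zero if $q=0$.

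If $q\ge1$ and $2^q\le D$, put all of $G[Z']$ into $G^\lo$. Using (c) for $t\le q$ and (b) for $t>q$,
\[
\sum_t2^{-t/2}\tr G_t[Z']\le4q\max_{0\le t\le q}\frac{2^{t/2}}{t+1}+2\cdot2^{q/2}\lesssim\sqrt{2^q-1}.
\]

If $2^q>D$, put the terms with $t+1\ge h/4$ into $G^\hi$. By (c), they add at most $16q/h$ to $\sum_t2^{-t}\tr G^\hi_t$. Put the other terms into $G^\lo$. There are none unless $h>4$, and by (c) they add at most $4q2^{h/8}$ to $\sum_t2^{-t/2}\tr G_t^\lo$.

\emph{The sum of the $z_k$.} For an integer $h\ge4$, let $M_h$ be the total number of samples of the users with $z_k>0$ and $\lfloor h_k\rfloor=h$. These users have $D2^{-h-1}\le q_k\le D2^{1-h}$, so $b_k\ge D2^{-h-1}/(h+1)$ and $z_k\lesssim D2^{-7h/8}$. The bound on $b_k$ gives $M_h^2D2^{-h-1}/(h+1)\le\Gamma_2$. Therefore
\[
\sum_km_kz_k\lesssim\sqrt{D\,\Gamma_2}\,\sum_{h\ge4}\sqrt{h+1}\;2^{-3h/8}\lesssim\sqrt{D\,\Gamma_2}.\qedhere
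\]
\end{proof}

\subsection{Hiding from all seeds at once}
\begin{lemma}\label{lem:hide}
For each seed $u$ and user $k$, let $G^\lo_{u,k}$ and $G^\hi_{u,k}$ be sequences of real PSD matrices with
\[
\sum_t2^{-t/2}\tr G^\lo_{u,k,t}\le a'_k,\qquad G^\hi_{u,k,t}\preceq10\,\I_d,\qquad\sum_t2^{-t}\tr G^\hi_{u,k,t}\le b'_k .
\]
There is a real orthogonal projection $P$ of rank at least $d/2$ such that, for every $u$,
\[
\Big\|\sum_km_k(G^\lo_{u,k}+G^\hi_{u,k})\Big\|_P\le\frac2{\sqrt D}\sum_km_ka_k'+\Big(10\sum_{j,k}m_jm_k\min(b_j',b_k')\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $M_u:=\sum_{k,t}m_k2^{-t/2}G^\lo_{u,k,t}$. At most $d/2^{s+1}$ of its eigenvalues exceed $2^{s+1}\tr(M_u)/d$. Let $P$ project onto the orthogonal complement of the corresponding eigenvectors, taken over all $2^s$ seeds. Then $P$ has rank at least $d/2$, and
\[
\|PM_uP\|\le\min(1,2^{s+1}/d)\tr M_u\le\frac4D\tr M_u .
\]
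PSD matrices have nonnegative inner products, so
\[
\Big\|\sum_km_kG^\lo_{u,k}\Big\|_P^2\le\|PM_uP\|_F^2\le\frac4D(\tr M_u)^2\le\frac4D\Big(\sum_km_ka'_k\Big)^2 .
\]
For the other part, expand the square and use $\sum_t2^{-t}\tr(PG^\hi_{u,j,t}PG^\hi_{u,k,t})\le10\min(b'_j,b'_k)$. The triangle inequality finishes the proof.
\end{proof}

\section{Putting it all together}
\begin{theorem}[Theorem~\ref{thm:main}, restated]
An $\eps$-test exists if $\eps^4\Gamma\ge Cd^2$, and does not exist if $\eps^4\Gamma\le cd^2$.
\end{theorem}
\begin{proof}
The first statement is Theorem~\ref{thm:upper}. For the second, consider any $\eps$-test. Let $f(x_1,\dots,x_n)\in[0,1]$ be its rejection probability on given data, and let $F(\mean):=\E f(X_1,\dots,X_n)$, a smooth function of $\mean$.

The function $F(\mean)-\|\mean\|^2/(2\eps^2)$ is at most $1/10$ at the origin and at least $4/10$ on the sphere of radius $\eps$. Its minimum over the ball is therefore attained at an interior point $\mean_*$, where
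\[
\nabla^2F(\mean_*)\succeq\eps^{-2}\,\I_d .
\]
From now on, $X_k=\sqrt{m_k}\,\mean_*+Z_k$. Let $P$ be any real orthogonal projection of rank at least $d/2$. Differentiating the Gaussian densities twice gives
\begin{equation}\label{eq:curv}
\frac d{2\eps^2}\le\tr\big(P\nabla^2F(\mean_*)\big)
=\E\Big[f\sum_km_k\big(\|PZ_k\|^2-\tr P\big)\Big]+\E\Big[f\sum_{j\ne k}\sqrt{m_jm_k}\,\langle Z_j,PZ_k\rangle\Big].
\end{equation}
By Cauchy--Schwarz, the first expectation is at most $\sqrt{2\Gamma_0}$.

Given the seed $u$, the pairs formed by $Z_k$ and the message of user $k$ are independent. Let $G_{u,k}$ be their profiles. By Lemma~\ref{lem:cross}, the second expectation is at most $5\max_u\|\sum_km_kG_{u,k}\|_P$. Decompose each profile by Lemma~\ref{lem:dec}, and choose $P$ by Lemma~\ref{lem:hide}. We obtain
\[
\frac d{\eps^2}\lesssim\sqrt{\Gamma_0}+\frac1{\sqrt D}\sum_km_k(a_k+z_k)+\sqrt{\Gamma_2}\lesssim\sqrt\Gamma .\qedhere
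\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
For $n$ identical users with one sample each, $\Gamma=\Theta(dn+n^2\kappa)$. Apply Theorem~\ref{thm:main} and solve for $n$. Rounding $n$ is harmless, since $\kappa\le2d$ and $\eps\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Find $\mean_*$ as above, and let $G_{u,k}$ be the profile of the message before it is measured. Put $B_{u,k}:=2\sum_t2^{-t}G_{u,k,t}$. Regarding the whole message as $\ell_k+q_k$ qubits, Lemma~\ref{lem:three} gives $B_{u,k}\preceq4\,\I_d$ and $\tr B_{u,k}\le8(\ell_k+q_k)$.

By the Braunstein--Caves inequality~\cite{BC94}, the Fisher information matrix $J$ of the outcome of any measurement of this message satisfies
\[
J\preceq\sum_{\alpha,\beta}\frac{2\,v_{\alpha\beta}v_{\alpha\beta}^*}{\lambda_\alpha+\lambda_\beta}\preceq B_{u,k}.
\]
Once the seed and the referee's randomness are fixed, the outcomes are independent classical messages, and their profiles are at most $(B_{u,k},0,0,\dots)$. This bound does not depend on the referee's randomness. Use it in Lemma~\ref{lem:hide}, as $G^\lo$ if $\ell_k+q_k\le D$ and as $G^\hi$ otherwise. Lemma~\ref{lem:cross} and~\eqref{eq:curv} then give $d/\eps^2\lesssim\sqrt{\Gamma^{\mathrm{cl}}}$.
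\end{proof}

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\gamma_k:=m_k\eps^2/\sqrt d$, so that $\sum_k\gamma_k^2\ge C_1^2$. The variable $\|X_k\|^2$ is noncentral chi-squared with parameter $\lambda=m_k\|\mean\|^2$. It has mean $d+\lambda$ and variance $2d+4\lambda$, and under the alternative $\lambda\ge\gamma_k\sqrt d$.

If some $\gamma_k\ge100$, that user decides alone, rejecting when $\|X_k\|^2>d+5\sqrt d$. By Chebyshev's inequality, both error probabilities are below $1/10$.

Otherwise, user $k$ sends a random sign $Y_k$ with conditional mean $\tanh((\|X_k\|^2-d)/\sqrt d)$. Let $y_0$ be its mean under the null. The noncentral law is that of $\chi^2_d+\zeta$, where $\zeta$ is an independent chi-squared variable with $2J$ degrees of freedom and $J\sim\mathrm{Poisson}(\lambda/2)$. Thus $\E\zeta=\lambda$ and $\E\zeta^2=\lambda^2+4\lambda$. We have $|\chi_d^2-d|\le2\sqrt d$ with probability at least $1/2$, and $\tanh$ is increasing with derivative bounded below on $[-2,3]$. So, under the alternative,
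\[
\E Y_k-y_0\gtrsim\E\frac{\zeta}{\zeta+\sqrt d}\ge\frac{(\E\zeta)^2}{\E[\zeta(\zeta+\sqrt d)]}=\frac{\lambda}{\lambda+4+\sqrt d}\ge\frac{\gamma_k}{105},
\]
where the second step is Cauchy--Schwarz. The statistic $\sum_k\gamma_k(Y_k-y_0)/(\sum_k\gamma_k^2)^{1/2}$ has variance at most $1$. Its mean is $0$ under the null, and at least $8$ under the alternative if $C_1$ is large enough. The referee rejects when it exceeds $4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bkm}]
Let $\Ent(\cdot)$ and $\Ent(\cdot\|\cdot)$ denote the von Neumann entropy and the quantum relative entropy, in nats. Replacing $\varrho$ by $\E[\varrho\mid U]$ changes neither $\rho$ nor the $v_{\alpha\beta}$, so we may assume that $\varrho=\varrho(U)$.

Write $U=N^{-1/2}(U^{(1)}+\dots+U^{(N)})$ with independent standard Gaussian vectors $U^{(j)}$, and let $\varrho_j:=\E[\varrho\mid U^{(1)},\dots,U^{(j)}]$. Then
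\[
q\ln2\ge\Ent(\rho)-\E\,\Ent(\varrho)=\sum_{j=1}^N\E\,\Ent(\varrho_j\|\varrho_{j-1})\ge\sum_{j=1}^N\E\,\Ent\big(\E[\varrho\mid U^{(j)}]\,\big\|\,\rho\big)=N\,\E\,\Ent(\varrho_1\|\rho).
\]
The second inequality is joint convexity of relative entropy, applied by averaging over $U^{(1)},\dots,U^{(j-1)}$ with $U^{(j)}$ fixed.

Given $U^{(1)}=x$, the law of $U$ is $\cG(x/\sqrt N,(1-1/N)\I_d)$. So for fixed $x$, as $N\to\infty$,
\[
\varrho_1=\rho+N^{-1/2}\,\E[\langle x,U\rangle\varrho]+O(1/N).
\]
For invertible $\rho$ and traceless Hermitian $B$, the derivative of the matrix logarithm gives the expansion
\[
\Ent(\rho+B\|\rho)=\frac12\sum_{\alpha,\beta}|B_{\alpha\beta}|^2\,\frac{\ln\lambda_\alpha-\ln\lambda_\beta}{\lambda_\alpha-\lambda_\beta}+o(\|B\|^2).
\]
The $(\alpha,\beta)$ entry of $\E[\langle x,U\rangle\varrho]$ is $x^\top v_{\alpha\beta}$, whose mean squared modulus over a standard Gaussian $x$ is $\|v_{\alpha\beta}\|^2$. Let $N\to\infty$ and apply Fatou's lemma.
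\end{proof}

\end{document}
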